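# Non-Blocking Order-Agnostic Sketches with Optimal Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rinberg et al. parallelise a data sketch by letting each of $N$ threads hand batches of $b$ updates to a background thread. Their algorithm is strongly linearisable with respect to a specification in which a query may miss $2Nb$ updates, and it blocks if the background thread stalls. For mergeable sketches whose answers do not depend on the stream order, we reduce the relaxation to $N(b-1)$, the optimum for a generic algorithm with this batch size. We also make updates wait-free and queries lock-free, still using only reads and writes.

Given a bound $B$ on the number of batches, a batch costs $O(\log N\log^2B)$ steps, and a query that overlaps $c$ batches costs $O((c+1)\log^2B)$. For monotone sketches with $m$ possible answers, queries become wait-free and take $\lceil\log_2m\rceil$ reads, provided that updates never skip an answer or that in-between answers are permitted. We prove that deterministic lock-free read/write algorithms cannot in general avoid the linear dependence on $c$, or this proviso. In particular, a wait-free strongly linearisable counter for $n$ increments can be read in $\lceil\log_2(n+1)\rceil$ steps, within one step of optimal, whereas an $m$-valued max register requires $\Omega(m)$.

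## 1 Introduction

A data sketch is a small summary of a long stream, from which one can estimate a statistic such as the number of distinct elements [7] or a quantile [1]. Analytics systems need to feed a sketch from many threads and to query it while it is being fed.

Rinberg et al. [17] gave a generic way to do this with reads and writes. Each of $N$ threads collects $b$ updates locally, and a propagator thread merges these batches into a global sketch. Their main theorem states that the algorithm is strongly linearisable [11] with respect to $\mathit{SeqSketch}^{2Nb}$, a specification that lets a query miss $2Nb$ updates. A variant in which threads idle during propagation achieves $Nb$. In both versions, ingestion stops when the propagator stops, and the relaxation grows with $N$ even for $b=1$. Later work has designed concurrent versions of particular sketches [10, 15] and has introduced the weaker condition of intermediate value linearisability (IVL) [18]. We know of no improvement to the generic theorem.

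Removing the propagator is delicate, because strong linearisability is hard to obtain from registers. Denysyuk and Woelfel [9] showed that unbounded counters, max registers and snapshots have no wait-free strongly linearisable implementations. Attiya, Castañeda and Enea extended this to further primitives [6], and circumvented it using fetch-and-add on unbounded words [5].

On the positive side, Helmi, Higham and Woelfel [12] built a wait-free strongly linearisable bounded max register. Denysyuk and Woelfel obtained lock-free counters and snapshots by keeping a version number in a strongly linearisable max register. Ovens and Woelfel [16] gave a lock-free snapshot in bounded space. The polylogarithmic constructions of Aspnes et al. [3, 4] guarantee only ordinary linearisability.

We show that the route through max registers is inherently slow: reading a strongly linearisable one takes time linear in its range. We replace it with a *sweeping register*, whose value may pass through intermediate values on its way up. It can be read by binary search, and a reader that is overtaken in mid-search has its answer fixed at that moment. This is what strong linearisability requires.

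**Main contribution.** For order-agnostic mergeable sketches we give three strongly linearisable read/write algorithms.

| Algorithm | Relaxation | Updates | Steps per batch | Steps per query |
|---|---|---|---|---|
| Rinberg et al. [17] | $2Nb$ | blocking | $O(1)$ plus waiting | one snapshot |
| FlatSketch | $N(b-1)$ | wait-free | $2$ | lock-free, $O(N)$ per attempt |
| TreeSketch (at most $B$ batches) | $N(b-1)$ | wait-free | $O(\log N\log^2B)$ | $O((c+1)\log^2B)$, given $c$ overlapping batches |
| MonoSketch (monotone, $m$ answers) | $N(b-1)$ | wait-free | $O(N+\log^2m)$ | $\lceil\log_2m\rceil$ |

The last row assumes that an update never skips an answer. Otherwise MonoSketch may return values lying between legal answers, and its relaxation is larger by one.

We also prove lower bounds. The relaxation $N(b-1)$ is optimal for generic algorithms with batches of size $b$. For deterministic lock-free read/write algorithms, no finite relaxation makes generic queries wait-free, and at the optimal relaxation a query needs $\Omega(c)$ steps. For an unrelaxed bounded counter, MonoSketch is within one read of optimal. To our knowledge, it is the first strongly linearisable counter from registers with polylogarithmic step complexity.

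The algorithm of [17] keeps some advantages. Its $\Theta$ sketch query is a single read, and its theorem covers order-sensitive sketches. We show that neither is possible for deterministic lock-free read/write algorithms. Its local sketches are also small, whereas ours are full-size.

Sections 2–4 give the model, the sequential objects and their relaxations. Section 5 presents the algorithms, Section 6 the lower bounds, and Section 7 the resulting error bounds. Section 8 concludes.

## 2 Model

There are $N\ge2$ update threads and any number of query threads. They are asynchronous and communicate by reading and writing sequentially consistent atomic variables, which we call registers. A register may hold a reference to an immutable sketch. Other data is private until it is published through a register. A *step* is an invocation, a response, a read or a write. We count merges separately. As in [17], an oracle fixes the sketch's coin flips, so algorithms are deterministic.

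An operation is *wait-free* if it completes within finitely many of its own steps. An algorithm is *lock-free* if infinitely many operations complete whenever some thread takes infinitely many steps.

A *linearisation* of an execution is a sequential history that belongs to the specification, contains all completed operations and some pending ones, and respects the order of non-overlapping operations.

**Definition 1** (Strong linearisability [11]). An algorithm is *strongly linearisable* if some function $f$ maps each execution to a linearisation of it, so that $f(\sigma)$ is a prefix of $f(\sigma')$ whenever $\sigma$ is a prefix of $\sigma'$.

A *moment* of an execution is one of its prefixes. Internal procedure calls and returns are local, and occur at the moment of the thread's preceding step. A choice made at a moment is *online* if it depends only on the execution up to that moment.

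## 3 Background: sequential sketches

A sketch supports update($a$), query($arg$) and merge. It *summarises* the multiset of elements from which it was built by updates and merges.

A sketch is *order-agnostic* if, for each oracle output, there is a function $F$ such that every instance summarising $A$ answers $F(A,arg)$. We omit $arg$ when it plays no role. Its sequential specification $\mathit{SeqSketch}$ consists of the sequential histories in which each query returns $F$ of the updates before it.

We allow the pre-filtering interface of [17]. If $S$ summarises $U$ and shouldAdd($S$.calcHint(), $a$) is false, then
$$F(A+a,arg)=F(A,arg)\quad\text{for all }A\supseteq U\text{ and all }arg. \tag{1}$$
A sketch may implement shouldAdd by always returning true.

An order-agnostic sketch is *monotone with $m$ answers* if its query has no argument and its answers can be numbered $0,\dots,m-1$ so that $F(\emptyset)=0$ and $F(A)\le F(A+a)$. It is *unit-step* if also $F(A+a)\le F(A)+1$.

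**Examples.** The KMV $\Theta$ sketch keeps the $k$ smallest hashes in $[0,1]$ and returns $(k-1)/\Theta$, where $\Theta$ is the largest of them. It is order-agnostic, as are the standard HyperLogLog and CountMin sketches. It is also monotone. With $w$-bit hashes and estimates rounded to powers of $1+\eta$, where $0<\eta\le1$, it has $m=O(w/\eta)$ answers.

A bounded counter is unit-step. So is linear counting [19], whose estimate is determined by the number of set bits in a bitmap.

The sketch $\mathit{Top}_k$ takes positive integers and returns the $k$th largest distinct one, or $0$ if there are fewer than $k$. Thus $\mathit{Top}_1$ is a max register, and the $\Theta$ sketch is $\mathit{Top}_k$ with the order of the hashes reversed.

## 4 Relaxed consistency

We use the relaxation of [17], which derives from Henzinger et al. [13].

**Definition 2** ($r$-relaxation). A sequential history $H$ is an *$r$-relaxation* of a sequential history $H'$ if:

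1. $H$ consists of the operations of $H'$, except for at most $r$ updates; and
2. for each operation $o$ of $H$, at most $r$ operations precede $o$ in $H'$ but not in $H$.

$\mathit{SeqSketch}^r$ is the set of histories that have an $r$-relaxation in $\mathit{SeqSketch}$.

We have made explicit that only updates may be omitted, so every query must have a justified answer. Our algorithms therefore also meet the definition as worded in [17]. The lower bounds refer to Definition 2.

For monotone sketches we also consider in-between answers, an idea due to Rinberg and Keidar [18].

**Definition 3.** $\mathit{Between}^r$ is the set of sequential histories in which answers never decrease, and a query preceded by the updates $A$ returns a value in $[F(A'),F(A)]$ for some $A'\subseteq A$ with $|A\setminus A'|\le r$.

IVL compares an answer with two linearisations of the whole history. We instead require a single, prefix-preserving linearisation in $\mathit{Between}^r$.

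Some restriction on order sensitivity is necessary. Consider the sketch that returns the first element of its stream. Let two threads each insert their own input $r+1$ times and then query. In the relaxed history $H$, both queries follow some update, so both return the first element of $H$. A lock-free implementation would thus solve wait-free consensus, which registers cannot do [14].

## 5 Generic non-blocking sketch algorithms

Section 5.1 gives the update procedure shared by our algorithms and reduces correctness to three conditions. Section 5.2 presents a simple algorithm. Section 5.3 builds the sweeping register, which Sections 5.4 and 5.5 use to speed up queries. All sketches in this section are order-agnostic.

### 5.1 Batching

Thread $i$ keeps a private sketch `local` of all the updates it has retained. This sketch is never emptied. The algorithms differ only in `publish` and `query`.

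```
Algorithm 1: update, for thread i

update(a):
    if hint ≠ none and not shouldAdd(hint, a): return
    local.update(a);  counter ← counter + 1
    if counter = b:
        counter ← 0
        hint ← publish(copy of local).calcHint()
```

A thread's retained updates form consecutive *batches* of size $b$. The last update of a batch is *closing*, and the other retained updates are *buffered*. Updates that are not retained are *filtered*. Only closing updates access shared memory.

To prove an algorithm correct, we *decide* each query at some moment between its invocation and its response, and assign it a *visible set* $V$ of updates. Both choices are online, and a pending query may be undecided. We require:

- **(C1)** $V$ consists of updates from batches whose publish has been called. If the query returns, it returns $F(V,arg)$.
- **(C2)** $V$ contains the visible set of every query decided no later.
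- **(C3)** If a publish has returned by the decision, the sketch it returned summarises a subset of $V$ that includes the published batch.

**Lemma 1.** An algorithm satisfying (C1)–(C3) is strongly linearisable with respect to $\mathit{SeqSketch}^{N(b-1)}$.

*Proof.* Say that a retained update *commits* at the first moment when it is visible to a decided query or the publish of its batch has returned. By (C2) and (C3), the committed updates at a query's decision are exactly its visible set.

We build two lists $H'$ and $H$ by doing the following at each moment, in this order.

1. If a filtered update is invoked, append it to both lists. If a buffered update is invoked, append it to $H'$.
2. Append each update that commits to $H$. If it is closing, append it to $H'$ as well.
3. Append each query that is decided to both lists, with response $F(V,arg)$.

The construction is online and only appends, so the map from executions to $H'$ preserves prefixes. A closing update commits no earlier than its invocation, by (C1), and no later than its response. Hence operations enter $H'$ within their intervals, and all completed operations are present with their actual responses.

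At all times, $H'\setminus H$ consists of buffered updates from the threads' current batches. It therefore has at most $N(b-1)$ elements. An operation that precedes $o$ in $H'$ but not in $H$ was in $H'\setminus H$ when $o$ entered $H'$. So $H$ is an $N(b-1)$-relaxation of $H'$.

Finally, the updates before a query in $H$ are its visible set $V$ and some filtered updates. By (C3), each of the latter used a hint computed from a subset of $V$. By (1), they can be removed one at a time without changing the answer. Thus $H\in\mathit{SeqSketch}$. ∎

By (C2), the proof also permits hints computed from the visible set of a completed query. A background thread may circulate such hints, and nobody has to wait for it.

### 5.2 A simple algorithm

FlatSketch adapts the validation register of Ovens and Woelfel [16]. Here an update merely invalidates that register and does not perform a scan. Each `slot[i]` initially holds $0$ and an empty sketch, and `X` holds $\bot$. A fresh tag is a thread identifier together with a private sequence number.

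```
Algorithm 2: FlatSketch

publish(S), j-th call by thread i:
    slot[i] ← (j, S);  X ← ⊥;  return S

query(arg):
    loop
        x ← X
        read slot[1..N];  v ← sum of their first fields
        if x = ⊥ or x.count ≠ v:  X ← (count v, fresh tag)
        else if X = x:  return (merge of the sketches read).query(arg)
```

**Lemma 2.** FlatSketch satisfies (C1)–(C3). A query that keeps taking steps returns unless infinitely many batches are published.

*Proof.* Decide a query at its successful second read of `X`. Its visible set consists of the batches it read in that attempt, which gives (C1). Tags are unique, so `X` was not written between the attempt's two reads of it. Call this interval the query's window.

A publish that has returned by the decision wrote $\bot$ before the window, and wrote its slot earlier still. This gives (C3).

For (C2), consider a query decided earlier. If it was decided before our window, it read every slot before we did, and slots only grow. Otherwise it validated the same $x$. Both queries then read the slots after the writer of $x$ did, and both obtained the same sum as that writer. Since slots only grow, all three read the same batches.

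Now suppose that only finitely many batches are published and that some query runs forever. All attempts that start after the last write by an update thread obtain the same sum $v^*$. Finitely many attempts start earlier, and each writes at most once. So eventually only the count $v^*$ is written to `X`. After one further attempt by our query, `X` has count $v^*$ permanently. Attempts that start after this do not write, so `X` eventually stops changing. The next attempt succeeds, a contradiction. ∎

### 5.3 Sweeping registers

A sweeping register of height $h$ has a value $\kappa\in\{0,\dots,2^h-1\}$. It supports read(), raise($v$) and fill(). We regard fill as a raise with argument $2^h-1$.

At height $0$, the value is $0$ and all calls return immediately. At height $h\ge1$, let $D=2^{h-1}$. The object consists of:

- sweeping registers `Lo` and `Hi` of height $h-1$;
- a register `switch`, initially `left`;
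- bits `open` and `closing`, initially $0$.

The tree of switches is that of the max register of Aspnes, Attiya and Censor-Hillel [3]. What we add is that `Lo` is filled before the switch moves, which fixes the answers of the readers still inside it. The two bits let a fill follow a single path down the tree.

```
Algorithm 3: sweeping register of height h ≥ 1

read():
    s ← switch
    if s = left:   return Lo.read()
    if s = right:  return D + Hi.read()
    return 2D − 1

fill():
    closing ← 1
    if open = 1: Hi.fill()  else: Lo.fill()
    switch ← full

raise(v):
    if v < D:  Lo.raise(v);  return
    Lo.fill()
    open ← 1
    if closing = 1:  fill()
    else:  switch ← right;  Hi.raise(v − D)
```

We define $\kappa$ to be $\kappa_{Lo}$, $D+\kappa_{Hi}$ or $2D-1$ according as the switch is `left`, `right` or `full`.

The object uses $O(2^h)$ registers. A read takes at most $h$ steps, all of them reads. A fill takes at most $3h$ steps, and a raise takes $O(h^2)$.

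**Lemma 3.** For any number of threads:

- **(K1)** $\kappa$ never decreases.
- **(K2)** $\kappa$ is at most the largest argument of a raise or fill called so far, and is $0$ if there is none.
- **(K3)** When a raise or fill returns, $\kappa$ is at least its argument.
- **(K4)** Each read can be *decided* online, at a moment between its call and its return, so that it returns the value of $\kappa$ at that moment. It is decided no later than the first moment of its interval, if any, at which $\kappa=2^h-1$.

*Proof.* We use induction on $h$. For $h=0$, decide a read when it is called. For $h\ge1$ we first establish two facts.

(a) *Just before any write to the switch, $\kappa_{Lo}=D-1$.* The writer has either completed `Lo.fill` or read `open` $=1$, and `open` is set only after a completed `Lo.fill`. Now apply (K3) and (K1) to `Lo`.

(b) *From the first write of `right` onwards, $\kappa=D+\kappa_{Hi}$, and that write does not decrease $\kappa$.* Its writer set `open` and then read `closing` $=0$. Every fill of this object therefore sets `closing` after that read, finds `open` $=1$, and completes `Hi.fill` before writing `full`. So, throughout this execution, $\kappa_{Hi}=D-1$ whenever the switch is `full`. Since the switch never returns to `left`, both assertions follow.

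(K1) While the switch is `left`, $\kappa=\kappa_{Lo}<D$, and this does not decrease. A write of `full` gives the maximum value. Fact (b) and (K1) for `Hi` cover the rest.

(K2) An internal call to this object's fill happens only after `closing` is set, so the first fill is an external call. Once it is made, the bound is trivial. Before that, the switch is not `full`. If it is `left`, note that every call on `Lo` was made by a raise with at least as large an argument. If it is `right`, some raise with argument at least $D$ has been called, and every call on `Hi` has argument $v-D$ for such a raise($v$). In both cases induction applies.

(K3) A fill ends by writing `full`. A raise with $v<D$ ends with $\kappa\ge\kappa_{Lo}\ge v$. A raise with $v\ge D$ either completes a fill, or ends with $\kappa=D+\kappa_{Hi}\ge v$ by (b).

(K4) Suppose that $\kappa=2D-1$ at some moment from the call up to and including the read of the switch. Decide the read at the first such moment. By (K1), it finds either `full`, or `right` with $\kappa_{Hi}=D-1$. In both cases it returns $2D-1$.

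Otherwise the read finds `left` or `right`, and we decide it when its recursive read is decided. If it finds `right`, both claims follow from (b) and induction.

Suppose it finds `left`. By (a), $\kappa_{Lo}=D-1$ just before the switch is first written. By (K4) for `Lo`, the recursive read has been decided by then. So the decision occurs while the switch is still `left`, and up to that moment $\kappa=\kappa_{Lo}<2D-1$. Both claims follow. ∎

### 5.4 Faster queries

A *board* supports two operations. With post($S$), a thread submits its cumulative sketch. The operation view() returns a pair $(v,S)$, where $S$ summarises a set of $v$ batches. We identify a view with this set, and require:

- **(P1)** A view contains only batches whose post has been called.
- **(P2)** A view contains every batch whose post returned before the view started, and every view that returned before it started.

The *flat board* posts by writing `slot[i]`, and views by reading and merging all slots. It satisfies (P1) and (P2) because slots only grow. TreeSketch also needs:

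- **(P3)** Any two views are comparable under inclusion.

For this we use the snapshot tree of Aspnes, Attiya, Censor-Hillel and Ellen [4], with merging in place of concatenation. It rests on two published objects. Both have values in $\{0,\dots,B\}$, are wait-free and linearisable, and use $\mathrm{poly}(B)$ registers:

- a max register, with $O(\log B)$ steps per operation [3];
- a *max array*, which is a pair of max registers with an atomic scan of both, with $O(\log^2B)$ steps per operation [4].

**Lemma 4.** For executions with at most $B\ge2$ batches, there is a *tree board* satisfying (P1)–(P3). A post takes $O(\log N\log^2B)$ steps and $O(\log N)$ merges. A view takes $O(\log B)$ steps and no merges.

*Proof.* Take a balanced binary tree with one leaf per update thread. Each node has a table of sketches indexed by $0,\dots,B$, with an empty sketch at index $0$. Each internal node has a max array, with one component per child.

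For its $j$th post, a thread writes entry $j$ of its leaf and carries the index $j$ upwards. At each ancestor, it writes the carried index to the component of the child it came from, and scans a pair $(j_0,j_1)$. It merges the children's entries $j_0$ and $j_1$ into a new sketch, stores this at entry $j_0+j_1$, and carries that index on. After the root, it writes the index to a max register. A view reads this max register and then the root's corresponding entry.

Entries are written before their indices are passed up. We claim that, at each node, every index $j$ in use denotes a unique set of $j$ posted batches, and that larger indices denote supersets. This holds at the leaves. At an internal node, any two scans are comparable in both components, so the sum determines the pair and the claim follows by induction. This gives (P1) and (P3).

A thread scans only after writing its own index, so the set it carries always includes its batch. Linearisability of the final max register gives (P2). ∎

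TreeSketch uses the tree board and a sweeping register `K` of height $\lceil\log_2(B+1)\rceil$. It follows the version-number scheme of [9], except that `K` may hold numbers that belong to no view.

```
Algorithm 4: TreeSketch

publish(S):
    post(S);  (v, S') ← view();  K.raise(v);  return S'

query(arg):
    repeat  (v, S') ← view();  K.raise(v)
    until K.read() = v
    return S'.query(arg)
```

**Lemma 5.** TreeSketch satisfies (C1)–(C3). A query that overlaps $c$ calls to publish makes at most $c+1$ attempts.

*Proof.* Decide a query when one of its reads of `K` is decided with $\kappa=v$, and take its current view as the visible set. By (K4), this choice is online and that attempt is the last. Together with (P1), this gives (C1).

By (P3), a view of size $v$ contains every view of size at most $v$. Hence (K1) gives (C2). After a publish returns, $\kappa$ is at least the size of its view, by (K3) and (K1). That view includes the published batch by (P2), which gives (C3).

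If an attempt fails, its read returned more than $v$, by (K3) and (K1). By (K2), a larger view has already been returned to some thread. By (P2), the next attempt obtains a strictly larger view. All the query's views contain the batches whose publish returned before the query began, and at most $c$ others. The bound follows. ∎

Lemmas 1, 2, 4 and 5 yield our main theorem.

**Theorem 1.** For every order-agnostic mergeable sketch and every $b\ge1$, FlatSketch and TreeSketch use only reads and writes, are lock-free, have wait-free updates, and are strongly linearisable with respect to $\mathit{SeqSketch}^{N(b-1)}$.

1. FlatSketch supports unbounded streams with $N+1$ registers. A batch costs one sketch copy and two writes. A query costs $O(N)$ steps per attempt, and $O(N)$ merges in total.
2. TreeSketch supports $B\ge2$ batches with $\mathrm{poly}(N,B)$ registers. A batch costs $O(\log N\log^2B)$ steps and $O(\log N)$ merges. A query that overlaps $c$ calls to publish costs $O((c+1)\log^2B)$ steps and no merges.

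### 5.5 Wait-free queries for monotone sketches

For a monotone sketch, we store the answer itself in a sweeping register `K` of height $\lceil\log_2m\rceil$. Either board may be used.

```
Algorithm 5: MonoSketch

publish(S):
    post(S)
    (_, S1) ← view();  (_, S2) ← view()
    K.raise(S2.query());  return S1

query():
    return K.read()
```

**Theorem 2.** For every monotone sketch with $m$ answers, MonoSketch is wait-free, and a query takes at most $\lceil\log_2m\rceil$ reads. It is strongly linearisable with respect to $\mathit{Between}^{N(b-1)+1}$. If the sketch is unit-step, it is strongly linearisable with respect to $\mathit{SeqSketch}^{N(b-1)}$.

With the flat board, it supports unbounded streams using $O(N+m)$ registers, and a batch costs $O(N+\log^2m)$ steps and $O(N)$ merges. With the tree board and at most $B$ batches, a batch costs $O(\log N\log^2B+\log^2m)$ steps and $O(\log N)$ merges.

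*Proof.* The costs follow from those of the components.

For correctness, maintain a list $Z$ of updates. Whenever a view returns, append those of its updates that are not yet in $Z$, in some fixed order. Every argument of a raise is $F$ of a subset of $Z$, so $\kappa\le F(Z)$ by (K2). Let $W$ be the longest prefix of $Z$ with $F(W)\le\kappa$. Both $Z$ and $\kappa$ only grow, so $W$ does too.

Decide a query when its read is decided, with visible set $W$. This is online and satisfies (C2). The first sentence of (C1) follows from (P1).

For (C3), consider a publish, and let $Z_1$ be the list $Z$ just after its first view returns. By (P2), the first view contains the published batch and the second view contains $Z_1$. After the raise we therefore have $F(Z_1)\le\kappa$. So $W$ contains $Z_1$, and with it the first view.

The query returns the value of $\kappa$ at its decision. If $W=Z$, this is $F(W)$. Otherwise let $y$ be the element after $W$ in $Z$. Then
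$$F(W)\le\kappa<F(W+y). \tag{2}$$
For a unit-step sketch this forces $\kappa=F(W)$. So (C1) holds, and Lemma 1 applies.

For a general monotone sketch, construct $H'$ as in Lemma 1, with two changes. A query receives the response $\kappa$. Also, just before appending a query, append $y$ if it exists and is not yet in $H'$, and do not append it again when it commits. Such a $y$ is a closing update that has been invoked and has not committed, so it is placed within its interval.

Let $A$ be the updates before a query in $H'$, and let $A'$ consist of $W$ and the filtered updates in $A$. As in Lemma 1, $F(A')=F(W)$. The set $A$ contains $W$, and contains $y$ if it exists, so (2) gives $F(A')\le\kappa\le F(A)$.

The set $A\setminus A'$ has at most $N(b-1)$ buffered updates. A closing update in it served as $y$ at this or an earlier decision, and is still outside $W$. Since $W$ grows along $Z$, it must be the current $y$. Thus $|A\setminus A'|\le N(b-1)+1$. Finally, answers never decrease, by (K1). ∎

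## 6 Lower bounds

The bounds in this section hold for deterministic algorithms that use any number of registers of any size.

### 6.1 Relaxation

**Theorem 3.** Let an algorithm for $\mathit{Top}_1$ be linearisable with respect to $\mathit{SeqSketch}^r$. Suppose that, from some reachable state with no pending operations, a query can complete alone, and each update thread can complete any $b-1$ updates alone without writing. Then $r\ge N(b-1)$.

*Proof.* Let $x$ be the answer of a query run from that state. Instead, first let each thread in turn perform $b-1$ updates with elements larger than $x$. Shared memory is unchanged, so the query still returns $x$. It therefore misses all $N(b-1)$ updates. ∎

Consequently, a lock-free algorithm with a smaller relaxation can be forced to write once per $b-1$ updates, indefinitely.

### 6.2 Query time

Call an algorithm *$b$-buffered* if no thread writes during its first $b-1$ updates. All the algorithms of Section 5 are $b$-buffered.

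Fix a lock-free algorithm that is strongly linearisable with respect to $\mathit{SeqSketch}^r$. We treat three cases together, each with a parameter $\rho$:

1. The sketch is $\mathit{Top}_k$, and $\rho=r+k-1$.
2. The sketch is $\mathit{Top}_1$, the algorithm is $b$-buffered, $r=N(b-1)$, and $\rho=2(b-1)$.
3. The sketch is a counter, and $\rho=r$.

Our argument builds on the valency argument of Denysyuk and Woelfel [9] (see also [6]), which considers two updaters and one reader. The new ingredient is Lemma 8, which bounds the number of updates needed to neutralise one step of the query.

Two threads $p$ and $q$ perform at most $M$ updates each, and a thread $z$ performs one query. We may assume that a thread's state records its own invocations and responses. In cases 1 and 2, the $j$th update of either thread has argument $2j-1$ or $2j$, chosen by the adversary at invocation. The *level* of an answer $x$ is $\mathrm{lev}(x)=\lceil x/2\rceil$ in those cases, and $\mathrm{lev}(x)=x$ in case 3.

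In case 2, the other $N-2$ update threads first complete $b-1$ updates each, with argument $2M+1$, and then stop. They write nothing, so the query behaves as if they had not run, and cannot return $2M+1$. It therefore misses all their updates, and can miss at most $2(b-1)$ others.

In all three cases:

> $(\ast)$ If the query follows $j$ updates of $p$, or $j$ updates of $q$, in a linearisation, then its answer has level at least $j-\rho$.

In case 1 this holds because, when $j>\rho$, the query sees at least $k$ of the last $r+k$ of those updates. In cases 2 and 3 it holds because the query misses at most $\rho$ of them.

**Lemma 6.** Suppose that $p$ or $q$ has completed $j$ updates in $\sigma$, and that in some extension $\sigma'$ the query returns $x$ with $\mathrm{lev}(x)<j-\rho$. Then the query returns $x$ in every extension of $\sigma$ in which it returns.

*Proof.* The history $f(\sigma)$ contains the $j$ updates and is a prefix of $f(\sigma')$. By $(\ast)$, the query precedes one of them in $f(\sigma')$. So it already appears in $f(\sigma)$ with response $x$, and every extension preserves this. ∎

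Let $\sigma_0$ be the execution in which $z$ has just invoked its query and $p$ and $q$ have not moved. An extension of $\sigma_0$ is *terminal* if $p$ or $q$ has completed $M$ updates.

To label a terminal execution $\sigma$, run $z$ alone until it has returned some $x$. Put $\lambda(\sigma)=x$ if $\mathrm{lev}(x)<M-\rho$, and $\lambda(\sigma)=\top$ otherwise. By Lemma 6 with $j=M$, extending a terminal execution does not change its label. We call the steps of $p$ and $q$ *updater steps*.

**Lemma 7.** For every extension $\sigma$ of $\sigma_0$, all terminal executions obtained from $\sigma$ by updater steps have the same label.

*Proof.* Call $\sigma$ ambiguous if this fails. Terminal executions are not ambiguous. By lock-freedom, there is no infinite sequence of updater steps. So if an ambiguous execution exists, there is one, $\tau$, that every updater step makes unambiguous.

Both $p$ and $q$ can move in $\tau$. Hence there are a step $e$ of $p$ and a step $d$ of $q$ such that $\tau e$ and $\tau d$ lead to different labels.

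If $e$ and $d$ commute, then $\tau ed$ and $\tau de$ end in the same state, a contradiction. Otherwise they access the same register and one of them, say $d$, writes it. Then the states after $\tau ed$ and $\tau d$ differ only in the state of $p$. Running $q$ alone until it has completed $M$ updates gives the same label from both, again a contradiction. ∎

Write $\lambda(\sigma)$ for this common label. It has two properties:

- **(L1)** Updater steps preserve $\lambda$.
- **(L2)** Executions whose final states differ at most in the state of one of $p,q$ have the same label. To see this, run the other thread alone.

Moreover, $\lambda(\sigma_0)=\top$. Indeed, letting $p$ finish after $\sigma_0$ gives the same state as letting it finish before the query is invoked, and then $(\ast)$ applies with $j=M$.

Write $\sigma z$ for $\sigma$ followed by the next step of $z$.

**Lemma 8.** Suppose that $\lambda(\sigma z)=x\ne\lambda(\sigma)$. Then the step of $z$ is a read. If also $x\ne\top$, there is a sequence $\alpha$ of steps of $p$ such that $\lambda(\sigma\alpha z)=\lambda(\sigma)$ and $p$ has invoked at most $\mathrm{lev}(x)+\rho+1$ updates in $\sigma\alpha$.

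*Proof.* Let $\tau$ be any extension of $\sigma$ by updater steps. If $\tau$ is terminal, then
$$\lambda(\tau z)=\lambda(\tau)=\lambda(\sigma). \tag{3}$$
For a further updater step $e$, we have
$$\lambda(\tau ez)=\lambda(\tau z)\quad\text{unless $z$ reads a register that $e$ writes.} \tag{4}$$
Indeed, outside this exception there are two possibilities. Either the two steps commute, and (L1) applies. Or $z$ writes a register that $e$ accesses, and (L2) applies.

Run $p$ alone from $\sigma$ until the execution is terminal. By (3) and (4), the step of $z$ must read some register $Y$, and $p$ must write $Y$ during this run. From now on, let $e$ be the first such write and $\tau$ the execution just before it. Define $\alpha$ by $\sigma\alpha=\tau e$, and assume $x\ne\top$.

By (4), $\lambda(\tau z)=x$, so the query returns $x$ in some extension of $\tau$. If $p$ had completed more than $\mathrm{lev}(x)+\rho$ updates in $\tau$, Lemma 6 would give $\lambda(\tau)=x$, contrary to (L1). This proves the bound on the number of updates.

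It remains to compute $\lambda(\tau ez)$. Starting from $\tau$, keep $p$ poised to perform $e$, and let $\beta$ be a run of $q$ alone after which it has completed $M$ updates. For any prefix $\beta'd$ of $\beta$, where $d$ is a single step,
$$\lambda(\tau\beta'dez)=\lambda(\tau\beta'ez).$$
If $d$ accesses $Y$, this follows from (L2), because $e$ overwrites $Y$ before $z$ reads it. Otherwise $d$ commutes with both $e$ and the step of $z$, and it follows from (L1). Hence $\lambda(\tau ez)=\lambda(\tau\beta ez)$, which equals $\lambda(\sigma)$ by (3). ∎

**Theorem 4.** Consider a deterministic lock-free read/write algorithm with $N\ge2$ update threads that is strongly linearisable with respect to $\mathit{SeqSketch}^r$.

1. For $\mathit{Top}_k$ and every $t$, a query can be made to take $t$ steps without returning, in an execution with at most $t(r+k)$ updates.
2. For $\mathit{Top}_1$, if the algorithm is $b$-buffered and $r=N(b-1)$, a query can be made to take $t$ steps without returning while at most $t(2b-1)$ updates overlap it.
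3. For a counter that supports $M$ increments by each of two threads, some query performs at least $\log_2\frac{M+1}{r+1}$ reads.

*Proof.* For parts 1 and 2, take $M=(t+1)(\rho+1)$. We construct $\sigma_0,\dots,\sigma_t$, all with label $\top$. In $\sigma_j$, thread $z$ has taken $j$ steps since its invocation, $q$ has taken none, and $p$ has invoked $\ell_j\le j(\rho+1)$ updates.

The query has not returned in $\sigma_j$. If it had, its answer would have level at most $\ell_j<M-\rho$, and the label would not be $\top$.

If $\lambda(\sigma_jz)=\top$, let $\sigma_{j+1}=\sigma_jz$. Otherwise let $x=\lambda(\sigma_jz)$. We claim that $\mathrm{lev}(x)\le\ell_j$. If not, then $x\neq0$ and $x$ has not been inserted. Each level offers two arguments, so $p$ can finish its $M$ updates without inserting $x$. The query would then return an element that was never inserted, which is impossible. Lemma 8 now gives $\sigma_{j+1}=\sigma_j\alpha z$ with $\ell_{j+1}\le\ell_j+\rho+1$. Since $\rho+1$ equals $r+k$ in case 1 and $2b-1$ in case 2, both parts follow.

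For part 3, we may assume $M>r$. Identify $\top$ with the number $M-r$. We again schedule only $p$ and $z$. Let $\ell$ be the number of updates that $p$ has invoked, and put
$$\Phi=\lambda-\ell+r+1.$$
Initially $\Phi=M+1$. By Lemma 8, steps of $z$ other than reads leave $\Phi$ unchanged.

If the next read would leave a potential of at least $\Phi/2$, schedule it. Otherwise it would give a label $x$ with $x-\ell+r+1<\Phi/2$. As $\Phi>0$, this label is smaller than the current one, so it is not $\top$. By Lemma 8, we can first run $p$ and then schedule the read so that the label is unchanged and the number of invoked updates is at most $x+r+1<\ell+\Phi/2$. In either case, the potential after the read is at least $\Phi/2$.

By lock-freedom the query eventually returns. Its answer is at most $\ell$, so at that point $\lambda\le\ell$ and $\Phi\le r+1$. It has therefore made at least $\log_2\frac{M+1}{r+1}$ reads. ∎

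Part 1 rules out generic wait-free queries for every finite $r$. It applies to the $\Theta$ sketch as long as $2(t+1)(r+k)$ distinct hash values are available. In part 2, the overlapping updates fill fewer than $2t$ batches, so the query time of TreeSketch is optimal up to the factor $\log^2B$.

For $k=1$, the proof of part 1 uses only the values $0,\dots,2(t+1)(r+1)$. So an $m$-valued $\mathit{Top}_1$ sketch needs $\Omega(m/(r+1))$ steps per query, although it is monotone. The in-between answers of Theorem 2 therefore cannot be avoided in general.

Setting $r=0$ and $b=1$ in Theorems 2 and 4, with $M=\lfloor n/2\rfloor$ for the counter, separates two basic objects.

**Corollary 1.** Consider deterministic wait-free strongly linearisable implementations from registers, with $N\ge2$ updaters.

1. A counter for $n\ge2$ increments can be implemented with $\lceil\log_2(n+1)\rceil$ reads per query and $O(\log N\log^2n)$ steps per increment. Every implementation has a query that makes at least $\lceil\log_2(n+1)\rceil-1$ reads.
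2. Every $m$-valued max register has a read operation that takes $\Omega(m)$ steps.

## 7 Deriving error bounds

### 7.1 $\Theta$ error bounds

We use the setting of [17]. A fixed set of $n\ge k+r$ distinct elements precedes the query in the linearisation, and their hashes are independent and uniform. A strong adversary sees the hashes and chooses which updates to hide.

Let $M_{(j)}$ be the $j$th smallest hash, and let $e_j=(k-1)/M_{(j)}$. The linearisations built in Section 5 place the unrounded answer $e$ in $[e_{k+r},e_k]$. Here $r=N(b-1)$ for Theorem 1, and $r=N(b-1)+1$ for Theorem 2.

**Lemma 9.** For $k\ge3$, every estimate $e\in[e_{k+r},e_k]$ satisfies
$$\frac{\sqrt{E[(e-n)^2]}}{n}\le\frac1{\sqrt{k-2}}+\frac{\sqrt{r(r+1)}}{k-2}.$$

*Proof.* We have $|e-n|\le|e_k-n|+(e_k-e_{k+r})$. Uniform order statistics satisfy [8]
$$E[M_{(j)}^{-1}]=\frac n{j-1},\qquad E[M_{(j)}^{-2}]=\frac{n(n-1)}{(j-1)(j-2)}.$$
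Hence $E[(e_k-n)^2]\le n^2/(k-2)$, which settles $r=0$.

For $r\ge1$, the ratio $Q=M_{(k)}/M_{(k+r)}$ has distribution $\mathrm{Beta}(k,r)$ and is independent of $M_{(k+r)}$ [8]. Also $E[e_{k+r}^2]\le n^2$. Therefore
$$E[(e_k-e_{k+r})^2]=E[e_{k+r}^2]\,E[(1/Q-1)^2]\le n^2\,\frac{r(r+1)}{(k-1)(k-2)}.$$
Minkowski's inequality completes the proof. ∎

The analysis in [17] gives $1/\sqrt{k-2}+2Nb/(k-2)$ against a weak adversary, and numerical results against a strong one. For $b=1$, our bound does not depend on $N$, and the algorithms of Theorem 1 add no error.

### 7.2 Quantiles error bounds

Quantiles sketches are order-sensitive, so Theorem 1 does not apply to them. An error bound still holds. Run FlatSketch or TreeSketch without filtering, on a sketch that has rank error at most $\epsilon$ with probability $1-\delta$ under any fixed tree of merges [1]. Suppose that the schedule and the inputs are fixed independently of the coins.

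Control flow does not depend on the sketches' contents. So each query is answered from a fixed merge tree over its visible set. By the counting argument in Lemma 1, this set omits at most $N(b-1)$ of the $n$ updates before the query in $H'$. With probability at least $1-\delta$, the rank of the returned $\phi$-quantile is therefore within $\epsilon n+N(b-1)$ of $\phi n$.

Batch sizes may also grow, as in distributed count tracking [2]. Fix $0<\eta\le1$, and let a thread that has published $j$ updates use $\lfloor\eta j\rfloor+1$ as its next batch size. The same argument shows that at most $\eta n$ updates are omitted. The rank error is then at most $(\epsilon+\eta)n$ at every stream length, and $n\ge2$ updates form only $O(N\eta^{-1}\log n)$ batches.

## 8 Conclusions

Order-agnostic mergeable sketches can be parallelised from reads and writes with wait-free updates, strong linearisability and relaxation $N(b-1)$, the best generic bound for batches of size $b$. In deterministic lock-free algorithms, generic queries must pay for concurrent updates. Bounded monotone sketches avoid this cost when they are unit-step or may return in-between answers.

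We have not evaluated the algorithms experimentally. It remains open whether TreeSketch's step bounds can be achieved with a number of registers independent of $B$, and whether randomised synchronisation can make generic queries polylogarithmic regardless of $c$ while keeping batches equally cheap.
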